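# Hitchhiking Avalanches: An All-or-Nothing Threshold for Strategic Classification on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network that averages over $D$ neighbors gives each user control of only about $1/D$ of her own embedding. We ask whether strategic behavior therefore fades as $D$ grows, using the response model and random graphs of Eilat et al. (2023). We show that although a vanishing fraction of users move, their moves decide the predictions of almost everyone.

Suppose a fraction $p\ge 1/2$ of each user's neighbors share her label, and let $q=1-p$. The best attainable accuracy jumps from $1/2+o(1)$ to $1-o(1)$ when the signal-to-noise ratio of the embeddings crosses $(q/p)\sqrt{\ln D}$. The window has width $O(1/\sqrt{\ln D})$, and the threshold is the same for every fixed cost of moving. Gaming can thus reduce an almost perfectly solvable task to chance, or lift a task from chance to almost perfect accuracy. We also show that a learner may need to anticipate polynomially many response rounds.

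## 1 Introduction

People who are subject to a classifier may change their features to obtain a better decision. Strategic classification studies learning under such responses (Brückner & Scheffer, 2011; Hardt et al., 2016). Eilat et al. (2023) observed that a graph neural network (GNN) couples the responses, since a user who moves also moves her followers' embeddings. Some followers can then afford to cross the decision boundary. Others, whom they call *hitchhikers*, cross without moving.

The graph also weakens each user. With $D$ equally weighted neighbors, a move of length $d$ shifts her embedding by only $d/(D+1)$, while the noise in the embeddings has order $1/\sqrt D$. So only a fraction $O(1/\sqrt D)$ of users can change their own prediction. This raises a natural question: *does strategic behavior wash out when users have many neighbors?*

It does not, and a rough count shows why. Suppose the mean embedding of a class lies $u$ standard deviations from the boundary. A mover has about $D$ followers, and brings each within reach with probability of order $e^{-u^2/2}/\sqrt D$. Moves therefore multiply as long as
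$$|u|<z:=\sqrt{\ln D}.$$
A class that reaches $-z$ is carried all the way to $+z$, and almost all of its members hitchhike. This journey of length $2z$ drags the other class by $2(q/p)z$. The classes can be separated only if they start further apart than that.

We prove that this picture holds on finite graphs, at convergence, and for every linear classifier. Let $2\rho$ be the distance between the class means of the embeddings, in standard deviations. For fixed $0<q<p$ and $\rho=\gamma z$, the errors are as follows.

| | $0<\gamma<q/p$ | $q/p<\gamma<1$ | $\gamma>1$ |
|---|---|---|---|
| Naïve classifier | $1/2+o(1)$ | $1/2+o(1)$ | $o(1)$ |
| Best strategic classifier | $1/2+o(1)$ | $\le D^{-1/2+o(1)}$ | $o(1)$ |
| Non-strategic benchmark | $D^{-\gamma^2/2+o(1)}$ | $D^{-\gamma^2/2+o(1)}$ | $D^{-\gamma^2/2+o(1)}$ |

The middle column has the ordering that Eilat et al. found in simulation: ignoring responses is very harmful, while anticipating them beats the benchmark.

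### 1.1 Related work

**Strategic classification.** The closest work is Eilat et al. (2023). They prove that each user moves at most once, and construct examples of hitchhiking, long cascades and accuracy gaps. They study random graphs only by simulation. Hossain et al. (2025) give equilibrium and learning guarantees for a different model of externalities between users. Sundaram et al. (2021) and Filmus et al. (2026) study learnability under individual responses. We know of no earlier theorem determining the accuracy attainable under graph-dependent responses on random data.

**GNNs on random graphs.** Our data follow a directed version of the contextual stochastic block model (Deshpande et al., 2018). Without strategic users, Baranwal et al. (2021) show that a graph convolution reduces the required feature separation by a factor of roughly $\sqrt D$. We determine how much of this gain survives responses.

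**Cascades.** Sharp transitions are familiar from threshold models and bootstrap percolation (Watts, 2002; Janson et al., 2012). We borrow from that literature the idea of exposing the process gradually and controlling it with martingales. Torrisi et al. (2023) show that bootstrap percolation on a block model, with edge densities of the same order, does not take over one community alone. Here it can happen, because hitchhikers pass nothing on and an avalanche exhausts itself. For the same reason, the outcome is not monotone in the features, so the usual comparison arguments are unavailable.

## 2 Learning setup

**Data.** There are $n=2N$ users, $N$ with each label $y\in\{\pm1\}$. Features $x_i\sim\mathcal N(y_i\mu,I_\ell)$ are independent, and $\mu\ne0$. Let $p\ge q\ge0$, with $p+q=1$ and $pD$ an integer. Independently of everything else, each user $i$ draws a set $\mathrm{nei}(i)$ of in-neighbors. It consists of $pD$ other users from her class and $qD$ users from the opposite class, chosen uniformly. The synthetic experiment of Eilat et al. has $D=8$, $p=5/8$ and $\ell=\mu=1$.

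**Classifiers.** For a fixed self-weight $\lambda>0$, the embeddings are
$$\phi_i=\frac{\lambda x_i+\sum_{j\in \mathrm{nei}(i)}x_j}{\lambda+D}.$$
Mean aggregation is $\lambda=1$. The classifier $h_{\theta,b}$ accepts $i$ if $\theta^\top\phi_i+b\ge0$. Constant classifiers have accuracy $1/2$, so we take $\|\theta\|=1$.

**Strategic users.** Costs are a multiple of Euclidean distance, with maximal moving distance $d>0$. In each round, every rejected user who can reach the boundary within distance $d$, given the others' current features, makes the shortest such move. Moves are concurrent.

All moves are in direction $\theta$, so accepted users stay accepted. Each user moves at most once, and the process stops within $n$ rounds.

**Accuracy.** Let $\mathrm{acc}_T(h)$ be the expected fraction of correct predictions after $T$ rounds, and $\mathrm{acc}(h)$ its value at convergence. The setting is inductive, so a bound for every $h$ applies to any learner trained on an independent graph. Put
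$$\rho=\frac{\|\mu\|(\lambda+(p-q)D)}{\sqrt D},\qquad r=\frac qp,\qquad z=\sqrt{\ln D},\qquad \omega=\frac z{\sqrt D}.$$
Let $\Phi$ be the standard normal distribution function. Without responses, each embedding is Gaussian, and the best classifier has $\theta=\mu/\|\mu\|$ and $b=0$. We call this classifier *naïve*. Its accuracy without responses, the *benchmark*, is $\Phi\big(\rho\sqrt{D/(D+\lambda^2)}\big)$.

**Conventions.** Throughout, $D\ge D_0(d,\lambda)$ is sufficiently large and $n\ge D^{14}$. We have not optimized this exponent. Constants are positive and depend only on $d$ and $\lambda$. The constants $c$ and $C$ may change from line to line.

## 3 Avalanches: dynamics and analysis

### 3.1 Responses and class levels

Fix $h_{\theta,b}$. The variables $\xi_i=\theta^\top(x_i-y_i\mu)$ are independent standard normals. The initial *level* of class $y$ is
$$u_y=\frac{y\,\theta^\top\mu\,(\lambda+(p-q)D)+b(\lambda+D)}{\sqrt D}.$$
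Thus $|u_+-u_-|\le2\rho$, and $u_+-u_-=2\rho$ when $\theta=\mu/\|\mu\|$.

Let $\tau_i$ be the round in which $i$ moves ($\infty$ if she never does), and $\delta_i\in(0,d]$ the length of her move. We call $(\tau_i,\delta_i)_i$ the *schedule*. The help that $i$ has received by round $t$, and her gap to the boundary excluding her own move, are
$$H_i(t)=\sum_{j\in\mathrm{nei}(i):\,\tau_j\le t}\delta_j,\qquad g_i(t)=-\sqrt D\,u_{y_i}-\lambda\xi_i-\sum_{j\in\mathrm{nei}(i)}\xi_j-H_i(t).\tag{1}$$
The response rule is
$$\tau_i=\min\{t\ge1:\ 0<g_i(t-1)\le\lambda d\},\qquad \delta_i=g_i(\tau_i-1)/\lambda.\tag{2}$$
A user who has not moved by round $t$ is accepted after that round exactly when $g_i(t)\le0$.

For $t\ge1$, define the scaled movement of class $y$ and the mean help offered to it:
$$M_y(t)=\frac DN\sum_{i:\,y_i=y,\ \tau_i=t}\delta_i,\qquad a_y(t)=pM_y(t)+qM_{-y}(t).$$
With $X_y(t)=D^{-1/2}\sum_{k=1}^tM_y(k)$, the level after $t$ rounds is
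$$u_y(t)=u_y+\frac1{\sqrt D}\sum_{k=1}^ta_y(k)=u_y+pX_y(t)+qX_{-y}(t).\tag{3}$$
Levels never decrease, and $a_y(t)\ge M_y(t)/2$. Finally, set $a_y(0)=1$ by convention, and let
$$A_y(k)=\sqrt D\,e^{-u_y(k)^2/2}\,\min\{a_y(k),1\}\,\mathbf 1\{|u_y(k)|\le4z\}.$$

The next result makes the count in the introduction rigorous. Its error terms do not grow with the number of rounds, which lets us follow the process to convergence.

**Proposition 1.** *There is an event $\mathcal G$, determined by the features and the schedule, with probability at least $1-C/D$, on which the following hold for both classes.*

1. *For all $0\le s\le t$,*
$$c_0\sum_{k=s}^tA_y(k)-\frac{C_0}D\ \le\ \sum_{k=s}^tM_y(k+1)\ \le\ C_0\sum_{k=s}^tA_y(k)+\frac{C_0}D.\tag{4}$$
2. *At most a fraction $C\omega$ of the class ever moves.*
3. *Given the features and the schedule, the expected fraction of class $y$ accepted after round $t$ is at most $2\Phi(u_y(t)+1/z)+C\omega$. The expected fraction rejected is at most $2\Phi(-u_y(t)+1/z)+C\omega$.*

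The proof is in Appendix A.

### 3.2 Analysis

Throughout this subsection we work on $\mathcal G$, and all arguments are deterministic.

**Avalanches do not stall.** We first show that a class cannot stop near the boundary.

**Lemma 1.** *There is a constant $\kappa$ such that, with $\varepsilon=\kappa/z$, each class ends either* low, *meaning $u_y(\infty)<-z+2\varepsilon$, or* high, *meaning $u_y(\infty)>z-\varepsilon$.*

*Proof.* Choose $\kappa\ge1$ with $c_0e^\kappa\ge16$. For $|u|\le z-\varepsilon$ we have $\sqrt De^{-u^2/2}\ge e^{\kappa-\varepsilon^2/2}\ge e^\kappa/2$.

Suppose class $y$ ends neither low nor high. Let $s\ge0$ be the first round with $u_y(s)\ge-z+\varepsilon$. Then $|u_y(k)|\le z-\varepsilon$ for all $k\ge s$. By (4) and $a_y\ge M_y/2$, every interval $S$ of rounds in $[s,\infty)$ satisfies
$$\sum_{k\in S}a_y(k+1)\ge4\sum_{k\in S}\min\{a_y(k),1\}-1.\tag{5}$$
Taking $S=\{k\}$ shows that $a_y(k)\ge1$ implies $a_y(k+1)\ge1$. Since the process stops, $a_y(k)<1$ for all $k\ge s$. In particular $s\ge1$, because $a_y(0)=1$.

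Let $B=\sum_{k\ge s}a_y(k)$. Then (5) gives $B\ge4B-1$, so $B\le1/3$. But $B=\sqrt D\,(u_y(\infty)-u_y(s-1))\ge\varepsilon\sqrt D>1$, a contradiction. ∎

By Proposition 1(3) and the bound $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, the expected fraction accepted in a low class is at most $C\omega$. So is the expected fraction rejected in a high class.

**Avalanches exhaust themselves.** Outside $(-z,z)$ there are too few users near the boundary to move a class much, however many rounds pass.

**Lemma 2.** *For a constant $C_1$,*
$$\sum_{k:\,|u_y(k)|\ge z}\big(X_y(k+1)-X_y(k)\big)\le \frac{C_1}z.\tag{6}$$
*Moreover, for every $k$,*
$$X_y(k+1)-X_y(k)\le C_0e^{-u_y(k)^2/2}+1/D.\tag{7}$$

*Proof.* Eq. (7) follows from (4) with $s=t=k$. The rounds in (6) form at most two intervals. By (4), the sum in (6) is therefore at most
$$\frac2D+C_0\sum_{k:\,z\le|u_y(k)|\le4z}e^{-u_y(k)^2/2}\min\{a_y(k),1\}.$$
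Associate with each such $k$ the interval $\big(u_y(k)-\min\{a_y(k),1\}/\sqrt D,\ u_y(k)\big]$. These intervals are disjoint by (3). Every $w$ in the $k$-th interval satisfies $|w|\ge z-1/\sqrt D$ and $e^{-u_y(k)^2/2}\le2e^{-w^2/2}$. The last sum is thus at most
$$2\sqrt D\int_{|w|\ge z-1/\sqrt D}e^{-w^2/2}\,dw\le C/z.\qquad∎$$

**Who gets carried.** We can now predict the outcome from the initial levels. Write $w_+=\max\{w,0\}$, and set $K=\max\{3\kappa,\,2C_1+1\}$.

**Proposition 2.** *Let $y$ be a class with $u_y\ge u_{-y}$, and let $v=u_{-y}+r(z-u_y)_+$.*

- *(a) If $u_y\le-z-K/z$, both classes end low.*
- *(b) Any class whose initial level is at least $-z+K/z$ ends high.*
- *(c) If $v\le-z-K/z$, class $-y$ ends low.*
- *(d) If $v\ge-z+K/z$, the classes end both low or both high.*

*Proof.* (a) Suppose both levels are at most $-z$ through round $t$. By (6), $X_\pm(t+1)\le C_1/z$. By (3), both levels are then at most $u_y+C_1/z\le-z$ after round $t+1$. The claim follows by induction.

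(b) Levels never decrease, so the class cannot end low. Apply Lemma 1.

(c) We show by induction that $u_{-y}(t)\le-z$. This holds at $t=0$. If it holds through round $t$, then $X_{-y}(t+1)\le C_1/z$ by (6). We claim that
$$pX_y(t+1)\le(z-u_y)_++(C_1+1)/z.\tag{8}$$
If $u_y\ge z$, this follows from (6). Otherwise let $s\le t$ be the last round with $u_y(s)<z$. By (3) and (7),
$$pX_y(s+1)\le u_y(s)-u_y+C_0e^{-u_y(s)^2/2}+1/D\le z-u_y+1/z.$$
The last inequality holds because either $u_y(s)\le z-C_0$ or $e^{-u_y(s)^2/2}\le D^{-1/4}$. The increments with $s<k\le t$ add at most $C_1/z$ by (6), which proves (8). Since $q=rp$, we obtain $u_{-y}(t+1)\le v+(2C_1+1)/z\le-z$.

(d) Suppose some class $y'$ ends high. Since $u_{y'}\le u_y$, its level rises by at least $(z-u_y)_+-\varepsilon$. The other class rises by at least $r$ times as much, because
$$pX_{-y'}+qX_{y'}\ge r\,(pX_{y'}+qX_{-y'}).$$
It starts at level at least $u_{-y}$, so it ends at level at least $v-\varepsilon\ge-z+2\varepsilon$. By Lemma 1 it ends high. ∎

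## 4 Learning: what can be attained

**The threshold.** Our main result locates the transition for both the best classifier and the naïve one.

**Theorem 1.** *Fix $d,\lambda>0$. There are constants $K,C,D_0$ such that the following hold for all $D\ge D_0$, all $n\ge D^{14}$, and all $\ell,\mu,p$ as in Section 2.*

1. *If $\rho\le rz-K/z$, every classifier satisfies $|\mathrm{acc}(h)-\frac12|\le C\omega$.*
2. *If $\rho\ge rz+K/z$, some classifier satisfies $\mathrm{acc}(h)\ge1-C\omega$.*
3. *The naïve classifier has accuracy within $C\omega$ of $\frac12$ if $\rho\le z-K/z$. It has accuracy at least $1-C\omega$ if $\rho\ge z+K/z$.*

*Under every classifier, the expected fraction of users who move is at most $C\omega$.*

*Proof.* The complement of $\mathcal G$ affects each expectation by at most $C/D$. The last statement is therefore Proposition 1(2). On $\mathcal G$, the conditional expected accuracy is within $C\omega$ of $1/2$ if the classes end on the same side. It is at least $1-C\omega$ if the positive class ends high and the negative class ends low.

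(1) Let $y$ and $v$ be as in Proposition 2. If $u_y\le-z-K/z$, apply (a). Otherwise, since $w\mapsto w+r(z-w)_+$ is nondecreasing,
$$v\ge u_y+r(z-u_y)_+-2\rho\ge-z-K/z+2rz-2\rho\ge-z+K/z.$$
Apply (d).

(2) Take $\theta=\mu/\|\mu\|$, and choose $b$ so that $u_+=-z+K/z$. The positive class ends high by (b). The negative class ends low by (c), since
$$v\le-z+K/z-2\rho+2rz\le-z-K/z.$$

(3) Here $u_\pm=\pm\rho$. If $\rho\le z-K/z$, both classes end high by (b). If $\rho\ge z+K/z$, then $v=-\rho$, and (b) and (c) apply. ∎

Before anyone responds, the classifier in part 2 accepts only a fraction $O(D^{-1/2})$ of users. Almost every positive user is accepted as a hitchhiker.

**Who benefits.** Comparing Theorem 1 with the benchmark shows that a vanishing fraction of movers can have either extreme effect.

**Corollary 1.** *Let $D\to\infty$.*

1. *If $0<q<p$ are fixed, $\rho\to\infty$ and $\rho\le rz/2$, then the benchmark tends to $1$ while $\sup_h\mathrm{acc}(h)\to\frac12$.*
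2. *If $q\le1/\ln D$ and $\rho=(K+2)/z$, then the benchmark tends to $\frac12$ while $\sup_h\mathrm{acc}(h)\to1$.*

*Proof.* Apply parts 1 and 2 of Theorem 1. In the second case $rz\le2qz\le2/z$. ∎

The gain in the second case is possible because the classifier sees only one hop of the graph, whereas the responses carry information across many hops.

**Number of rounds.** Eilat et al. train against a smoothed version of the first $T$ response rounds. We consider the idealized form of this approach, which maximizes $\mathrm{acc}_T$ exactly. It can fail even when $T$ is a power of $D$.

**Theorem 2.** *Fix $p>q$ and $\gamma$ with $r<\gamma<(1+r)/2$. Let $\nu=(1+r-2\gamma)/(1-r)$, and fix $0<\chi<\frac12\min\{\gamma,\nu\}^2$. Let $D\to\infty$ with $\rho=\gamma z$ and $T\le D^\chi$. Then $\sup_h\mathrm{acc}_T(h)\to1$ and $\sup_h\mathrm{acc}(h)\to1$, but*
$$\sup_h\ \min\{\mathrm{acc}_T(h),\mathrm{acc}(h)\}\le\tfrac12+o(1).$$

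*Proof.* Both $\gamma$ and $\nu$ lie in $(0,1)$. Let $\sigma$ be either of them, and work on $\mathcal G$. While both levels have absolute value at least $\sigma z-1$, Eq. (7) shows that each rises by at most $D^{-\sigma^2/2+o(1)}$ per round. Hence, if both start with absolute value at least $\sigma z-1/2$, they rise by only $o(1)$ in $T$ rounds.

With $\sigma=\gamma$, this and Proposition 1(3) give $\mathrm{acc}_T\to1$ for the naïve classifier. Theorem 1 gives $\sup_h\mathrm{acc}(h)\to1$.

Now take any $h$, with $y$ and $v$ as in Proposition 2. If $u_y\le-\nu z+1/2$, use $\sigma=\nu$. Almost nobody is accepted after $T$ rounds, so $\mathrm{acc}_T(h)=1/2+o(1)$. Otherwise,
$$v\ge(1-r)\big(-\nu z+\tfrac12\big)+rz-2\gamma z=-z+\tfrac{1-r}2.$$
Proposition 2(d) then gives $\mathrm{acc}(h)=1/2+o(1)$. All estimates are uniform in $h$. ∎

## 5 Discussion

Averaging over many neighbors makes each user nearly powerless, yet leaves the population able to move across the whole decision boundary. Any fixed change in costs affects only the constants in Theorem 1. The threshold itself depends on the degree and on how much one class's movement spills into the other.

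Setting $\lambda=0$ removes every incentive to move and changes the benchmark only negligibly. So a self-loop carrying about $1/D$ of the weight can decide between chance and near-perfect accuracy, in either direction.

Our results are asymptotic, and concern one aggregation layer with fixed $\lambda$. The proof uses the independence of neighborhoods in a directed graph. We do not prove the corresponding statement for undirected graphs.

## Ethics and societal implications

The accurate classifier of Theorem 1 relies on a small minority paying modification costs that benefit almost the entire positive class. Also, an audit that finds very few manipulated records does not show that manipulation had little effect on decisions.

## Appendix A: Proof of Proposition 1

A user's gap and the help she receives are dependent, since both are determined by her neighbors. We first show that this dependence is negligible under any fixed schedule with few movers. We then apply this to the actual, random schedule.

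Let $\beta=D^{-2/5}$, and let $f_m$ denote the density of $\mathcal N(0,m)$.

### A.1 A local estimate

The following lemma uses the classical method of exponential tilting (Richter, 1957). We include a proof to make the uniformity explicit.

**Lemma 3.** *Let $Z_1,\dots,Z_m$ be independent, with $D/2\le m\le D$, and suppose each has a density bounded by $f_1/(1-\beta)$. Then the density $f$ of $\sum_j(Z_j-\mathbb EZ_j)$ satisfies $f(w)=(1+o(1))f_m(w)$ for $|w|\le6z\sqrt D$, uniformly as $D\to\infty$.*

*Proof.* Subtracting $1-\beta$ times the density of $Z_j$ from $f_1$ leaves a function between $0$ and $f_1$ with integral $\beta$. By Cauchy–Schwarz, for complex $s$ with $|\mathrm{Re}\,s|\le1$,
$$\big|e^{s^2/2}-(1-\beta)\,\mathbb Ee^{sZ_j}\big|\le e\sqrt\beta.\tag{9}$$
Hence $\log(e^{-s^2/2}\mathbb Ee^{sZ_j})$ is analytic and $O(\sqrt\beta)$ on $|s|\le1$. It vanishes at $0$, where its derivative is $\mathbb EZ_j$. Cauchy's estimate gives $\mathbb EZ_j=O(\sqrt\beta)$, and the maximum principle then gives
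$$\psi_j(s):=\mathbb Ee^{s(Z_j-\mathbb EZ_j)}=\exp\big(s^2/2+O(\sqrt\beta\,|s|^2)\big),\qquad|s|\le1.$$

Put $s_0=w/m=O(z/\sqrt D)$. By Plancherel's identity and the density bound, $\int|\psi_j(s_0+\mathrm it)|^2dt\le C$. Fourier inversion therefore gives
$$f(w)=\frac1{2\pi}\int e^{-(s_0+\mathrm it)w}\prod_j\psi_j(s_0+\mathrm it)\,dt.$$
For $|t|\le1/2$ the integrand equals
$$\exp\Big(-\frac{w^2}{2m}-\frac{mt^2}2+O\big(\sqrt\beta\,(z^2+mt^2)\big)\Big).$$
This range contributes $(1+o(1))f_m(w)$.

For $|t|>1/2$, Eq. (9) gives $|\psi_j(s_0+\mathrm it)|\le e^{-1/8}+o(1)\le0.9$. Using the $L^2$ bound for two of the factors, this range contributes at most $C\cdot0.9^{m-2}$. That is negligible, since $f_m(w)\ge D^{-37}$. ∎

### A.2 One user facing a fixed schedule

Call user $i$ *typical* if $|\xi_i|\le4z$. Call the features *regular* if, in each class:

- at most a fraction $D^{-3}$ of users are atypical; and
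- the empirical distribution of the $\xi_j$ is within Wasserstein-1 distance $D^{-6}$ of $\mathcal N(0,1)$.

The expected atypical fraction is at most $2D^{-8}$. The expected Wasserstein distance is at most $N^{-1/2}\int\sqrt{\Phi(1-\Phi)}\le CD^{-7}$. By Markov's inequality, the features are regular with probability at least $1-C/D$.

Call a schedule *sparse* if at most $\beta N$ users in each class move. Any schedule, whether or not the dynamics produced it, defines $M_y$, $a_y$, $u_y(\cdot)$ and $A_y$ as in Section 3.1.

Given the features, a schedule and a user $i$, draw her neighborhood afresh and compute $H',g',\tau',\delta'$ from (1) and (2). Write $\mathbb P'$ and $\mathbb E'$ for this experiment.

**Lemma 4.** *Fix regular features, a sparse schedule, and a typical user $i$ of class $y$. For every set $S$ of nonnegative integers and every $t\ge0$,*
$$\mathbb P'(\tau'-1\in S)\le\frac CD\sum_{k\in S}A_y(k)+\frac C{D^2},\tag{10}$$
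$$\mathbb E'[\delta';\,\tau'-1\in S]\ge\frac cD\sum_{k\in S}A_y(k)-\frac C{D^2},\tag{11}$$
$$\mathbb P'(g'(t)\le0)\le\Phi\big(u_y(t)+\tfrac1z\big)+\frac C{D^2},\qquad\mathbb P'(g'(t)>0)\le\Phi\big(-u_y(t)+\tfrac1z\big)+\frac C{D^2}.\tag{12}$$

*Proof.* **Step 1: Gaussian coupling.** Replace the neighborhood by independent uniform draws $I_1,\dots,I_D$, with $pD$ from class $y$ and $qD$ from class $-y$. This costs at most $D^2/N$ in total variation.

By regularity, we can couple each $I_j$ with a standard normal $\zeta_j$ so that the pairs are independent and $\mathbb E'|\zeta_j-\xi_{I_j}|\le D^{-6}$. Let $W=\sum_j\zeta_j\sim\mathcal N(0,D)$, and
$$\tilde g(t)=-\sqrt D\,u_y-\lambda\xi_i-W-H'(t).$$
The difference $\tilde g(t)-g'(t)$ does not depend on $t$. By Markov's inequality, outside one event of probability at most $D^{-2}$,
$$|\tilde g(t)-g'(t)|\le D^{-3}\quad\text{for all }t.\tag{13}$$

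**Step 2: conditioning on the movers.** Call draw $j$ *marked* if $\tau_{I_j}<\infty$. Let $\mathcal M$ be the $\sigma$-field generated by the set of marked draws and their pairs $(I_j,\zeta_j)$. The whole function $H'$ is $\mathcal M$-measurable. Put $Y_j=\mathbb E'[\zeta_j\mid\mathcal M]$. Let $\mathcal E\in\mathcal M$ be the event that at most $D^{0.7}$ draws are marked and
$$\Big|\sum_jY_j\Big|\le D^{0.45},\qquad\sup_t\big|H'(t)-\sqrt D\,(u_y(t)-u_y)\big|\le D^{0.45}.$$
We check that $\mathbb P'(\mathcal E^c)\le D^{-5}$.

- The number of marked draws has mean at most $D^{0.6}$, so Chernoff's bound applies.
- The $Y_j$ are independent and centered. Each equals $\zeta_j$ if marked, and a constant of size $O(\sqrt\beta)$ otherwise. Cauchy–Schwarz gives $\mathbb E'[Y_j^2e^{|Y_j|}]\le C\sqrt\beta$, so $\mathbb E'e^{sY_j}\le\exp(C\sqrt\beta s^2)$ for real $|s|\le1$. The bound on their sum thus fails with probability at most $2\exp(-cD^{0.1})$.
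- $H'(t)$ is a sum of independent variables in $[0,d]$. Its mean is $\sqrt D(u_y(t)-u_y)\le dD^{0.6}$, and its variance is at most $d^2D^{0.6}$. By Bernstein's inequality, it deviates by more than $D^{0.45}-1$ with probability at most $2\exp(-cD^{0.3})$. Group the rounds, up to the last scheduled move, by the integer part of this mean. Since $H'$ is nondecreasing, it suffices to control the first and last round of each of the $O(D^{0.6})$ groups.

On $\mathcal E$ we have
$$\tilde g(t)=-\sqrt D\,u_y(t)-W+\Delta(t),\qquad|\Delta(t)|\le2D^{0.45},\tag{14}$$
where $\Delta(t)$ is $\mathcal M$-measurable. Since $W\sim\mathcal N(0,D)$ and $3D^{-0.05}\le1/z$, Eqs. (13) and (14) prove (12).

Given $\mathcal M$, the unmarked $\zeta_j$ are independent, with densities at most $f_1/(1-\beta)$. On $\mathcal E$ their number is $m\ge D-D^{0.7}$. By Lemma 3, the conditional density of $W$ at any $|w|\le5z\sqrt D$ is
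$$(1+o(1))\,f_m\Big(w-\sum_jY_j\Big)=(1+o(1))f_D(w).$$
Together with (14), this has two consequences on $\mathcal E$.

- If $|u_y(k)|\le4z$, the conditional density of $\tilde g(k)$ on $[-1,\lambda d+1]$ is $(1+o(1))\,e^{-u_y(k)^2/2}/\sqrt{2\pi D}$.
- If $\tilde g(k)\in[-1,\lambda d+1]$ for some $k$ with $|u_y(k)|>4z$, then $|W|>3z\sqrt D$. This single event has probability at most $D^{-4}$.

**Step 3: the chance of moving.** Put $L_0=\lambda d$, and $L_k=\min\{H'(k)-H'(k-1),\lambda d\}$ for $k\ge1$. Since $g'$ is nonincreasing, Eq. (2) says that
$$\tau'=k+1\iff g'(k)\in(\lambda d-L_k,\ \lambda d].$$
These intervals are $\mathcal M$-measurable, and at most $D+1$ of them are nonempty. Let $S'=\{k\in S:|u_y(k)|\le4z\}$.

For an upper bound, enlarge each nonempty interval by $D^{-3}$ at both ends. By (13) and Step 2,
$$\mathbb P'(\tau'-1\in S)\le\frac C{\sqrt D}\sum_{k\in S'}e^{-u_y(k)^2/2}\,\mathbb E'L_k+\frac C{D^2}.$$

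For a lower bound, take the upper half of each interval, where $\delta'\ge d/2$, and shrink it by $D^{-3}$ at both ends. The events that $\tilde g(k)$ lies in the $k$-th shrunken interval are disjoint, because $\tilde g$ has the same increments as $g'$. The failure of (13) is therefore charged only once, and
$$\mathbb E'[\delta';\,\tau'-1\in S]\ge\frac c{\sqrt D}\sum_{k\in S'}e^{-u_y(k)^2/2}\,\mathbb E'[L_k;\mathcal E]-\frac C{D^2}.$$
The restriction to $\mathcal E$ can be dropped, since $\sum_k\mathbb E'[L_k;\mathcal E^c]\le(D+1)\lambda d\,D^{-5}$.

It remains to show that $\mathbb E'L_k$ is within constant factors of $\min\{a_y(k),1\}$. This is immediate for $k=0$. For $k\ge1$, the increment $V=H'(k)-H'(k-1)$ is a sum of independent variables in $[0,d]$, with mean $a_y(k)$. This gives the upper bound. For the lower bound, $L_k\ge\min\{1,\lambda d\}(1-e^{-V})$. Also $\mathbb E'e^{-V}\le e^{-c\,a_y(k)}$, because $e^{-x}\le1-cx$ on $[0,d]$. This proves (10) and (11). ∎

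### A.3 The actual schedule

Fix regular features. Let $\mathcal F_k$ be generated by the schedule through round $k$.

**Conditional independence.** Consider a candidate schedule for the first $k$ rounds. By induction on the rounds, the dynamics produce it if and only if each user's response to it, computed from (1) and (2), agrees with her own entry through round $k$. The condition for user $i$ involves only $\mathrm{nei}(i)$. Hence the neighborhoods remain independent given $\mathcal F_k$.

If $\tau_i>k$, the conditional law of $\mathrm{nei}(i)$ is that of a fresh neighborhood conditioned on $\tau'>k$. For such a user,
$$\mathbb P(\tau_i=k+1\mid\mathcal F_k)=\frac{\mathbb P'(\tau'=k+1)}{\mathbb P'(\tau'>k)},\qquad\mathbb E[\delta_i;\tau_i=k+1\mid\mathcal F_k]=\frac{\mathbb E'[\delta';\tau'=k+1]}{\mathbb P'(\tau'>k)}.\tag{15}$$
The right-hand sides, like $A_y(k)$, depend only on the schedule through round $k$. They may therefore be computed from the schedule truncated after any round $t\ge k$.

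**Concentration.** For each class, consider the number of typical users who have moved by round $t$, and the total length of their moves. Subtract from each its compensator, which is the sum of the corresponding terms in (15). This gives four martingales.

By conditional independence, and since each user moves at most once, each martingale has variance at most $(1+d^2)N$ at all times. By Doob's inequality, all four stay within $ND^{-2}$ of zero, except with probability at most $CD^4/N\le1/D$.

Let $\mathcal G$ be the event that the features are regular and these bounds hold. On $\mathcal G$, over any interval of rounds, the number of movers in a class and their total distance differ from the compensator increments by at most $CND^{-2}$. This bound includes the atypical users.

**Induction.** We show that on $\mathcal G$ the schedule truncated after round $t$ is sparse for every $t$, and obtain (4) along the way. The case $t=0$ is trivial. Assume sparsity for $t$, so that Lemma 4 applies to the truncated schedule.

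At least $N/2$ typical users of class $y$ have $\tau_i>t$. Apply (11) and (15) to these users, bounding the denominators by $1$. After multiplying by $D/N$, this gives the lower bound in (4) for every subinterval of $[0,t]$.

The rounds $k\le t$ with $|u_y(k)|\le4z$, if there are any, form an interval $[s,s']$. By (3),
$$\sum_{k=s}^{s'-1}M_y(k+1)\le2\sqrt D\,\big(u_y(s')-u_y(s)\big)\le16z\sqrt D.$$
The lower bound just proved, together with $A_y(s')\le\sqrt D$, now yields
$$\sum_{k=0}^tA_y(k)\le Cz\sqrt D.\tag{16}$$
By (10), every typical user has $\mathbb P'(\tau'\le t+1)\le C\omega\le1/2$. For these users, the denominators in (15) are thus at least $1/2$ for all $k\le t$.

Apply (10) once more. For every subinterval $S$ of $[0,t]$, the fraction of class $y$ with $\tau_i-1\in S$ is at most
$$\frac CD\sum_{k\in S}A_y(k)+\frac C{D^2}.$$
Since $\delta_i\le d$, this gives the upper bound in (4). Taking $S=[0,t]$ and using (16), the fraction that has moved by round $t+1$ is at most $C\omega\le\beta$. No constant depends on $t$, so the induction closes. This proves parts 1 and 2 of Proposition 1.

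**Predictions.** The $\sigma$-field $\mathcal F_n$ determines the whole schedule. Given $\mathcal F_n$, a typical user who never moves has a fresh neighborhood conditioned on $\tau'>n$. On $\mathcal G$, that event has probability at least $1/2$. Her conditional probabilities of acceptance and rejection after round $t$ are therefore at most twice the bounds in (12). Movers and atypical users make up a fraction at most $C\omega$ of each class. This proves part 3. ∎
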